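\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\tr}{tr}
\newcommand{\St}{\mathcal S}

\begin{document}

\title{A short proof of the energy norm error estimate for Dirichlet
boundary control of Stokes flows in polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the finite element error estimate of Gong, Mateos,
Singler and Zhang for Dirichlet boundary control of the Stokes equations with
energy space regularization. The domain is a bounded polygon, convex or not,
the target is square integrable, and there are no inequality constraints. For
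conforming inf-sup stable elements with first order approximation properties,
the error of the control in $\bm H^{1/2}(\Gamma)$ is bounded by a multiple of
$h^r$ plus the error made in the target. Here $0<r<\min\{1,\xi\}$, and $\xi$ is
the singular exponent of the Stokes system. Up to a factor, the optimal state
is the difference of a Neumann flow and a Dirichlet flow with the same load.
The difference of their Galerkin approximations is then a discrete state, and
a single energy identity compares it with the discrete optimal state. No
estimate for a boundary stress or a discrete Steklov--Poincar\'e operator is
needed. We also prove the required regularity of the optimal control.
\end{abstract}

\section{Introduction}

In a Dirichlet boundary control problem one looks for the boundary values that
bring the solution of a partial differential equation close to a given target.
The analysis depends strongly on how the control is penalized. An
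$L^2(\Gamma)$ penalty leads to very weak solutions of the state equation; see
\cite{CR,AMPR}. A penalty in the energy space $H^{1/2}(\Gamma)$ keeps the
usual variational setting, but it is nonlocal.

For the Laplace equation, Of, Phan and Steinbach \cite{OPS} expressed the
energy penalty through the Steklov--Poincar\'e operator, and Winkler \cite{W}
obtained sharp rates from estimates for variational normal derivatives.
Chowdhury, Gudi and Nandakumaran \cite{CGN} moved the penalty into the domain.
Karkulik \cite{K} and Langer, L\"oscher, Steinbach and Yang \cite{LLSY} took
the harmonic state as the unknown. Their discrete problems are nonconforming.
They are analyzed with Strang's lemma or the theory of mixed methods, combined
with an approximation result for discrete harmonic functions.

For Stokes flows in polygons, the energy space method was analyzed by Gong,
Mateos, Singler and Zhang \cite{GMSZ}. Their main result
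\cite[Theorem 5.6]{GMSZ} is an $O(h^r)$ estimate for the control in
$\bm H^{1/2}(\Gamma)$. Its proof introduces an intermediate Galerkin problem
on the boundary. It then bounds the discretization errors of the solution
operator, of its adjoint and of the Steklov--Poincar\'e operator, using the
boundary stress estimates of Gunzburger and Hou \cite{GH}. A different Stokes
problem, with an outflow boundary and control constraints, is treated by Gudi
and Sau \cite{GS}.

In this work we prove the estimate of \cite{GMSZ}, for the same discrete
problem and the same range of $r$, without any of these steps. The optimal
state $\bar{\bm y}$ satisfies $\alpha\bar{\bm y}=\bm w-\bm z$, where $\bm w$
and $\bm z$ solve the homogeneous Neumann and Dirichlet Stokes problems with a
common load. If we discretize these two problems separately, the loads still
cancel, so $\bm w_h-\bm z_h$ is exactly a discrete state. Using it as the
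comparison function leaves no consistency error to estimate, and no separate
approximation result for discrete states is required. What remains is C\'ea's
lemma for two uncoupled Stokes problems.

Several ingredients have precedents. We take the state as the unknown as in
\cite{K,LLSY}. For the Laplace equation the splitting of the optimal state
appears in \cite[Section 4]{W}, where it serves to prove regularity. It
reflects the classical fact that the Neumann function minus the Green function
reproduces harmonic functions \cite{BS}. Comparing with a discrete solution
driven by the exact residual is a common device in optimal control; see, e.g.,
\cite{H}. Our contribution is to combine these ideas by splitting at the
discrete level.

We now state the problem. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz
domain with polygonal boundary $\Gamma$. Bold letters indicate vector fields,
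$\|\cdot\|_s$ is the norm of $H^s(\Omega)$, and $(\cdot,\cdot)$ and
$(\cdot,\cdot)_\Gamma$ are the $L^2$ products on $\Omega$ and $\Gamma$. We
write $L^2_0(\Omega)$ for the functions of mean zero. For $0<s<3/2$,
$\bm H^s(\Gamma)$ is the trace space of $\bm H^{s+1/2}(\Omega)$. Put
\begin{gather*}
a(\bm y,\bm v)=(\nabla\bm y,\nabla\bm v),\qquad
\bm V^s(\Gamma)=\{\bm u\in\bm H^s(\Gamma):(\bm u\cdot\bm n,1)_\Gamma=0\},\\
\bm V=\{\bm v\in\bm H^1(\Omega):\nabla\cdot\bm v=0\},\qquad
\bm V_0=\bm V\cap\bm H^1_0(\Omega).
\end{gather*}
A control $\bm u\in\bm V^{1/2}(\Gamma)$ determines the variational solution
$(\bm y_{\bm u},p_{\bm u})\in\bm V\times L^2_0(\Omega)$ of
\[
-\Delta\bm y+\nabla p=\bm 0,\quad \nabla\cdot\bm y=0\quad\text{in }\Omega,
\qquad \bm y=\bm u\quad\text{on }\Gamma .
\]
As in \cite[Remark 1.1]{GMSZ}, a body force can be absorbed into the target, so
we omit it. The Steklov--Poincar\'e operator is given by
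$\langle\bm D\bm u,\bm v\rangle_\Gamma
=a(\bm y_{\bm u},\bm v)-(p_{\bm u},\nabla\cdot\bm v)$ for
$\bm v\in\bm H^1(\Omega)$. For $\bm y_d\in\bm L^2(\Omega)$ and $\alpha>0$ the
control problem is
\begin{equation}\label{P}
\min_{\bm u\in\bm V^{1/2}(\Gamma)}\
\frac12\|\bm y_{\bm u}-\bm y_d\|_0^2
+\frac\alpha2\langle\bm D\bm u,\bm u\rangle_\Gamma .
\end{equation}

Section \ref{S2} deals with the regularity of the two Stokes problems, Section
\ref{S3} with the splitting of the optimal state, and Section \ref{S4} with the
error estimate. No result of \cite{GMSZ} is used. Apart from textbook facts,
which can be found in \cite{GR}, we quote two corner regularity theorems and
one identity between interpolation spaces.

\section{Regularity results}\label{S2}

Let $\xi$ be the least positive real part of a root $\lambda\ne1$ of
\begin{equation}\label{char}
\sin^2(\lambda\theta)=\lambda^2\sin^2\theta
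\end{equation}
when $\theta$ is the largest interior angle of $\Omega$. It is known
\cite{D89} that $\xi>1/2$, that $\xi>1$ for convex $\Omega$, and that no
interior angle $\theta$ of $\Omega$ gives a root with
$0<\operatorname{Re}\lambda<\min\{1,\xi\}$. Throughout the paper we fix
\[
0<r<\min\{1,\xi\}.
\]
Both of the results that we quote concern homogeneous Dirichlet conditions.

\begin{theorem}[{\cite[Theorem 5.5(a)]{D89}}]\label{stokes}
Let $\bm g\in\bm H^{r-1}(\Omega)$ and $k\in H^r(\Omega)\cap L^2_0(\Omega)$. The
solution $(\bm z,q)\in\bm H^1_0(\Omega)\times L^2_0(\Omega)$ of
$-\Delta\bm z+\nabla q=\bm g$, $\nabla\cdot\bm z=k$ satisfies
\[
\|\bm z\|_{1+r}+\|q\|_r\le C(\|\bm g\|_{r-1}+\|k\|_r).
\]
\end{theorem}

The second is the classical regularity theorem for the Lam\'e system, here with
shear modulus $1$ and Poisson ratio $0$. See \cite{G,N}, the general theory in
\cite{D88}, and \cite[Chapter 3]{KMR} for the characteristic equation.

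\begin{theorem}\label{lame}
Suppose that for no interior angle $\theta$ of $\Omega$ the equation
$9\sin^2(\lambda\theta)=\lambda^2\sin^2\theta$ has a root with
$0<\operatorname{Re}\lambda\le r$. Then for $\bm f\in\bm L^2(\Omega)$ the
solution $\bm\phi\in\bm H^1_0(\Omega)$ of
$-\Delta\bm\phi-\nabla(\nabla\cdot\bm\phi)=\bm f$ satisfies
$\|\bm\phi\|_{1+r}\le C\|\bm f\|_0$.
\end{theorem}

This hypothesis holds for our $r$. Indeed,
$\sin^2(s\theta)-s^2\sin^2\theta$ is positive for small $s>0$ and has no zero
in $(0,r]$. Hence, for $\lambda=s+it$ with $0<s\le r$,
\[
|\sin(\lambda\theta)|^2=\sin^2(s\theta)+\sinh^2(t\theta)
>(s^2+t^2)\sin^2\theta=|\lambda|^2\sin^2\theta .
\]

Next we treat the Neumann condition $\partial_{\bm n}\bm w-\sigma\bm n=\bm 0$.
Stress functions, a classical tool of plane elasticity, turn it into a
Dirichlet condition. The lemma is needed only because we prove the regularity
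of the optimal control instead of assuming it; see Remark \ref{assume}.

\begin{lemma}\label{neumann}
Let $\bm g\in\bm L^2(\Omega)$ and $\bm w\in\bm V$ satisfy
$a(\bm w,\bm v)=(\bm g,\bm v)$ for all $\bm v\in\bm V$. Then there is
$\sigma\in L^2(\Omega)$ such that
\begin{equation}\label{N}
a(\bm w,\bm v)-(\sigma,\nabla\cdot\bm v)=(\bm g,\bm v)
\quad\forall\bm v\in\bm H^1(\Omega),
\end{equation}
and $\|\nabla\bm w\|_r+\|\sigma\|_r\le C\|\bm g\|_0$.
\end{lemma}

\begin{proof}
Constant test functions show that $\bm g$ has mean zero, so
$\|\nabla\bm w\|_0\le C\|\bm g\|_0$. The divergence maps $\bm H^1(\Omega)$ onto
$L^2(\Omega)$ with kernel $\bm V$. This gives $\sigma$, with
$\|\sigma\|_0\le C\|\bm g\|_0$.

The divergence also maps $\bm H^1_0(\Omega)$ onto $L^2_0(\Omega)$. So there is
a matrix field $F$ with entries in $H^1_0(\Omega)$, with row-wise divergence
$\bm g$, and with $\|F\|_1\le C\|\bm g\|_0$. By \eqref{N}, the matrix
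$\nabla\bm w-\sigma I+F$ is orthogonal to $\nabla\bm v$ for all
$\bm v\in\bm H^1(\Omega)$. Its rows, extended by zero, are therefore divergence
free in $\mathbb R^2$ and have stream functions:
\begin{equation}\label{stream}
\nabla\bm w-\sigma I=\curl\bm\phi-F,\qquad
\curl\bm\phi:=\begin{pmatrix}\partial_2\phi_1&-\partial_1\phi_1\\
\partial_2\phi_2&-\partial_1\phi_2\end{pmatrix}.
\end{equation}
Here $\bm\phi\in\bm H^1(\Omega)$ vanishes on the outer boundary and is constant
on the boundary of each hole, if there are any. These constants are bounded by
$C\|\bm g\|_0$. Subtracting from $\bm\phi$ a smooth field with the same
boundary values, and its curl from $F$, we obtain \eqref{stream} with
$\bm\phi\in\bm H^1_0(\Omega)$ and still $\|F\|_1\le C\|\bm g\|_0$.

Write $\dev A=A-\frac12(\tr A)I$. Since $\tr\nabla\bm w=0$, \eqref{stream} says
that
\begin{equation}\label{parts}
\nabla\bm w=\dev(\curl\bm\phi-F),\qquad
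\sigma=-\tfrac12\tr(\curl\bm\phi-F).
\end{equation}
For $\bm\eta\in\bm H^1_0(\Omega)$ we have $(\nabla\bm w,\curl\bm\eta)=0$.
Multiplying out gives
$\dev\curl\bm\phi:\curl\bm\eta=\varepsilon(\bm\phi):\varepsilon(\bm\eta)$,
where $\varepsilon$ is the symmetric gradient. Thus
\[
2(\varepsilon(\bm\phi),\varepsilon(\bm\eta))=2(\dev F,\curl\bm\eta)
\quad\forall\bm\eta\in\bm H^1_0(\Omega).
\]
This is the problem of Theorem \ref{lame}, with $\|\bm f\|_0\le C\|F\|_1$. Hence
$\|\bm\phi\|_{1+r}\le C\|\bm g\|_0$, and \eqref{parts} finishes the proof.
\end{proof}

\section{The control problem in the energy space}\label{S3}

The states $\bm y_{\bm u}$ form the closed subspace
\[
\St=\{\bm y\in\bm V: a(\bm y,\bm v)=0\ \ \forall\bm v\in\bm V_0\}
\]
of $\bm H^1(\Omega)$, and $\bm V=\St\oplus\bm V_0$. Since
$\langle\bm D\bm u,\bm u\rangle_\Gamma=a(\bm y_{\bm u},\bm y_{\bm u})$, problem
\eqref{P} consists in minimizing $\|\bm y-\bm y_d\|_0^2+\alpha\,a(\bm y,\bm y)$
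over $\St$. Its unique solution $\bar{\bm u}$ is therefore the trace of the
unique $\bar{\bm y}\in\St$ with
\begin{equation}\label{opt}
\alpha\,a(\bar{\bm y},\bm v)=(\bm g,\bm v)\quad\forall\bm v\in\St,
\qquad\text{where }\bm g:=\bm y_d-\bar{\bm y}.
\end{equation}
The choice $\bm v=\bar{\bm y}$ gives
$\|\bar{\bm y}\|_1+\|\bm g\|_0\le C\|\bm y_d\|_0$, and constant $\bm v$ show
that $\bm g$ has mean zero.

\begin{theorem}\label{split}
We have $\alpha\bar{\bm y}=\bm w-\bm z$, where $\bm w\in\bm V$ and
$\bm z\in\bm V_0$ satisfy
\begin{equation}\label{wz}
a(\bm w,\bm v)=(\bm g,\bm v)\quad\forall\bm v\in\bm V,\qquad
a(\bm z,\bm v)=(\bm g,\bm v)\quad\forall\bm v\in\bm V_0 .
\end{equation}
If $\sigma$ and $q$ are the corresponding pressures, then
\begin{equation}\label{reg}
\|\bm w\|_{1+r}+\|\sigma\|_r+\|\bm z\|_{1+r}+\|q\|_r\le C\|\bm y_d\|_0 .
\end{equation}
In particular, $\bar{\bm u}\in\bm V^{r+1/2}(\Gamma)$.
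\end{theorem}

\begin{proof}
Define $\bm z$ by \eqref{wz} and put $\bm w=\alpha\bar{\bm y}+\bm z$. The
equation for $\bm w$ holds on $\St$ by \eqref{opt}, because $a(\bm z,\cdot)$
vanishes there. It holds on $\bm V_0$ because $a(\bar{\bm y},\cdot)$ vanishes
there. So it holds on $\bm V$. As $\|\bm w\|_0\le C\|\bm y_d\|_0$, the bound
\eqref{reg} follows from Theorem \ref{stokes} and Lemma \ref{neumann}. Finally,
$\bar{\bm u}$ is the trace of $\bm w/\alpha$.
\end{proof}

\section{Finite element approximation of the control problem}\label{S4}

Let $\bm Y_h\subset\bm H^1(\Omega)$ and $W_h\subset L^2(\Omega)$ be finite
dimensional, and set $\bm Y_h^0=\bm Y_h\cap\bm H^1_0(\Omega)$ and
$W_h^0=W_h\cap L^2_0(\Omega)$. We assume the following, with constants
independent of $h$.
\begin{itemize}
\item[(H0)] For each $\chi\in W_h^0$ there is $\bm v\in\bm Y_h^0$ with
$(\chi,\nabla\cdot\bm v)=\|\chi\|_0^2$ and $\|\bm v\|_1\le C\|\chi\|_0$.
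\item[(H1)] For each $\bm v\in\bm H^2(\Omega)$ there is $r_h\bm v\in\bm Y_h$
with $\|\bm v-r_h\bm v\|_1\le Ch\|\bm v\|_2$, and $r_h\bm v\in\bm Y_h^0$ if
$\bm v$ vanishes on $\Gamma$.
\item[(H2)] For each $p\in H^1(\Omega)$ there is $\pi_hp\in W_h$ with
$\|p-\pi_hp\|_0\le Ch\|p\|_1$.
\end{itemize}
(H1) and (H2) are assumed in \cite{GMSZ}, and (H0) is the usual inf-sup
condition. It is printed there without the superscripts $0$, but the form above
is the one needed for the discrete state equation to be well posed. The Mini
and Taylor--Hood elements are the standard examples. For them $\bm Y_h$ also
contains the affine fields and $W_h$ the constants. We use these two inclusions
to shorten the exposition, and remove them in Remark \ref{general}.

The discrete controls form the space
$\bm U_h=\{\bm v|_\Gamma:\bm v\in\bm Y_h,\ (\bm v\cdot\bm n,1)_\Gamma=0\}$. For
$\bm u_h\in\bm U_h$, the discrete state and pressure
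$(\bm y_h,p_h)\in\bm Y_h\times W_h^0$ are defined by
$\bm y_h|_\Gamma=\bm u_h$ and
\[
a(\bm y_h,\bm v)-(p_h,\nabla\cdot\bm v)=0\quad\forall\bm v\in\bm Y_h^0,\qquad
(\chi,\nabla\cdot\bm y_h)=0\quad\forall\chi\in W_h^0 .
\]
The discrete Steklov--Poincar\'e operator is given by
$(\bm D_h\bm u_h,\bm v)_\Gamma=a(\bm y_h,\bm v)-(p_h,\nabla\cdot\bm v)$ for
$\bm v\in\bm Y_h$. With an approximate target $\bm y_{d,h}\in\bm Y_h$, the
discrete problem of \cite{GMSZ} is
\begin{equation}\label{Ph}
\min_{\bm u_h\in\bm U_h}\ \frac12\|\bm y_h-\bm y_{d,h}\|_0^2
+\frac\alpha2(\bm D_h\bm u_h,\bm u_h)_\Gamma .
\end{equation}

It has the same structure as \eqref{P}. Put
\begin{gather*}
\bm V_h=\{\bm v\in\bm Y_h:(\chi,\nabla\cdot\bm v)=0\ \ \forall\chi\in W_h\},
\qquad \bm V_{h,0}=\bm V_h\cap\bm H^1_0(\Omega),\\
\St_h=\{\bm y\in\bm V_h:a(\bm y,\bm v)=0\ \ \forall\bm v\in\bm V_{h,0}\}.
\end{gather*}
The flux condition in $\bm U_h$ is the divergence constraint for $\chi=1$, so
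every discrete state lies in $\St_h$. Conversely, an element of $\St_h$ has its
trace in $\bm U_h$ and is determined by that trace. Thus $\St_h$ is the space
of discrete states. Moreover,
$(\bm D_h\bm u_h,\bm u_h)_\Gamma=a(\bm y_h,\bm y_h)$. Hence the unique solution
$\bar{\bm u}_h$ of \eqref{Ph} is the trace of the unique
$\bar{\bm y}_h\in\St_h$ with
\begin{equation}\label{opth}
\alpha\,a(\bar{\bm y}_h,\bm v)=(\bm y_{d,h}-\bar{\bm y}_h,\bm v)
\quad\forall\bm v\in\St_h .
\end{equation}

\subsection{Error analysis}

Our main result is the following.

\begin{theorem}\label{main}
Let $\bm y_d\in\bm L^2(\Omega)$ and $0<r<\min\{1,\xi\}$, and assume (H0)--(H2).
Then the solution $\bar{\bm u}$ of \eqref{P} belongs to
$\bm V^{r+1/2}(\Gamma)$, and the solution $\bar{\bm u}_h$ of \eqref{Ph}
satisfies
\begin{equation}\label{est}
\|\bar{\bm u}-\bar{\bm u}_h\|_{\bm H^{1/2}(\Gamma)}
+\|\bar{\bm y}-\bar{\bm y}_h\|_1
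\le C\big(h^r\|\bm y_d\|_0+\|\bm y_d-\bm y_{d,h}\|_0\big).
\end{equation}
The constant depends only on $\Omega$, $\alpha$, $r$ and the constants in
(H0)--(H2). In particular, the error is $O(h^r)$ if
$\|\bm y_d-\bm y_{d,h}\|_0=O(h^r)$, as is assumed in \cite{GMSZ}.
\end{theorem}

We discretize the two problems in \eqref{wz}, keeping the exact load $\bm g$.
Let $\bm w_h\in\bm V_h$ and $\bm z_h\in\bm V_{h,0}$ solve
\begin{equation}\label{wzh}
a(\bm w_h,\bm v)=(\bm g,\bm v)\quad\forall\bm v\in\bm V_h,\qquad
a(\bm z_h,\bm v)=(\bm g,\bm v)\quad\forall\bm v\in\bm V_{h,0}.
\end{equation}
Since $\bm g$ has mean zero, $\bm w_h$ exists and is unique up to a constant,
which we fix by $\int_\Omega\bm w_h=\int_\Omega\bm w$. The next lemma is the
textbook error estimate for mixed Stokes elements
\cite[Chapter II, Section 1]{GR}. We include the proof for completeness.

\begin{lemma}\label{cea}
We have $\|\bm w-\bm w_h\|_1+\|\bm z-\bm z_h\|_1\le Ch^r\|\bm y_d\|_0$.
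\end{lemma}

\begin{proof}
Let $\delta=h^r\|\bm y_d\|_0$. Interpolate the bounds (H1) and (H2) for the
best approximation errors with the trivial bounds in $\bm H^1(\Omega)$ and
$L^2(\Omega)$. For zero boundary values we use the identity
$[H^1_0,H^2\cap H^1_0]_r=H^{1+r}\cap H^1_0$, valid on polygons \cite{BBP}. By
\eqref{reg}, the fields $\bm w$ and $\bm z$ then lie within $C\delta$ of
$\bm Y_h$ and $\bm Y_h^0$ in $\bm H^1(\Omega)$, and $\sigma$ and $q$ lie within
$C\delta$ of $W_h$ in $L^2(\Omega)$.

The pair $(\bm Y_h,W_h)$ is also inf-sup stable: for $\chi+c$ with
$\chi\in W_h^0$ and $c\in\mathbb R$, add $c\bm x/2$ to the field given by (H0).
So if $\bm v_h\in\bm Y_h$ is the approximation of $\bm w$, we can remove its
discrete divergence by a correction of norm at most
$C\|\nabla\cdot(\bm v_h-\bm w)\|_0\le C\delta$. We may thus assume that
$\bm v_h\in\bm V_h$. For $\bm d=\bm w_h-\bm v_h\in\bm V_h$ and any
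$\chi\in W_h$, equations \eqref{N} and \eqref{wzh} give
\[
\|\nabla\bm d\|_0^2=a(\bm w-\bm v_h,\bm d)-(\sigma-\chi,\nabla\cdot\bm d).
\]
Hence $\|\nabla(\bm w-\bm w_h)\|_0\le C\delta$, and Poincar\'e's inequality
gives the bound for $\bm w$. The argument for $(\bm z,q)$ is the same, with the
correction taken in $\bm Y_h^0$ by (H0).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The regularity of $\bar{\bm u}$ is part of Theorem \ref{split}. Put
\[
\tilde{\bm y}_h=(\bm w_h-\bm z_h)/\alpha .
\]
By Theorem \ref{split} and Lemma \ref{cea},
$\|\bar{\bm y}-\tilde{\bm y}_h\|_1\le Ch^r\|\bm y_d\|_0$. The two equations in
\eqref{wzh} have the same right-hand side on $\bm V_{h,0}$, so
$\tilde{\bm y}_h\in\St_h$. Since $a(\bm z_h,\cdot)$ vanishes on $\St_h$, the
first of them gives
\[
\alpha\,a(\tilde{\bm y}_h,\bm v)=(\bm y_d-\bar{\bm y},\bm v)
\quad\forall\bm v\in\St_h .
\]
Subtract this from \eqref{opth} and test with
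$\bm e=\bar{\bm y}_h-\tilde{\bm y}_h\in\St_h$. The result is
\begin{equation}\label{key}
\alpha\|\nabla\bm e\|_0^2+\|\bm e\|_0^2
=(\bar{\bm y}-\tilde{\bm y}_h,\bm e)+(\bm y_{d,h}-\bm y_d,\bm e).
\end{equation}
Therefore
$\min\{1,\alpha\}\|\bm e\|_1
\le\|\bar{\bm y}-\tilde{\bm y}_h\|_0+\|\bm y_d-\bm y_{d,h}\|_0$.
The triangle inequality and the trace theorem give \eqref{est}.
\end{proof}

\begin{remark}
In \cite[Theorem 5.6]{GMSZ} the bound is written as
$Ch^r\|\bar{\bm u}\|_{\bm H^{r+1/2}(\Gamma)}$. The constant there depends on
$\bm y_d$ and on its approximation, through the term called $S_1$ in that
proof. With such a constant, \eqref{est} gives exactly this form whenever
$\bar{\bm u}\ne\bm 0$. For $\bar{\bm u}=\bm 0$ that form cannot be taken
literally: the data $\bm y_d=\bm 0$ and $\bm y_{d,h}=(h,0)$ give
$\bar{\bm u}=\bm 0$ and $\bar{\bm u}_h=(h,0)$. Estimate \eqref{est} covers this
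case too.
\end{remark}

\begin{remark}\label{assume}
If $\bar{\bm u}\in\bm V^{r+1/2}(\Gamma)$ is taken as a hypothesis, Theorem
\ref{lame} and the stress functions can be dropped. Indeed, $\bm w$ solves the
Stokes equations with load $\bm g$ and boundary values $\alpha\bar{\bm u}$.
After subtracting an $\bm H^{1+r}(\Omega)$ extension of these values, Theorem
\ref{stokes} bounds $\|\bm w\|_{1+r}+\|\sigma\|_r$ by
$C(\|\bm y_d\|_0+\|\bar{\bm u}\|_{\bm H^{r+1/2}(\Gamma)})$. The proof above
then gives \eqref{est} with this sum in place of $\|\bm y_d\|_0$.
\end{remark}

\begin{remark}\label{general}
Suppose that $\bm Y_h$ and $W_h$ satisfy only (H0)--(H2), and need not contain
the affine fields and the constants. We may assume that $h$ is small, since
otherwise \eqref{est} follows from $\|\bar{\bm y}\|_1\le C\|\bm y_d\|_0$ and
$\|\bar{\bm y}_h\|_1\le C\|\bm y_{d,h}\|_0$. Three changes suffice.
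\begin{enumerate}
\item Replace $W_h$ by $W_h^0\oplus\mathbb R$, which does not alter \eqref{Ph}.
Then (H2) holds with $\pi_hp+c(1-\pi_h1)$, where $c=(\pi_hp,1)/(\pi_h1,1)$.
\item In Lemma \ref{cea} use $r_h\bm x$ in place of $\bm x$. Its divergence is
$2+O(h)$ in $L^2(\Omega)$, so $(\bm Y_h,W_h)$ is still inf-sup stable.
\item Define $\bm w_h\in\bm V_h$ by
$a(\bm w_h,\bm v)+(\bm w_h-\bm w,\bm v)_\Gamma=(\bm g,\bm v)$ for all
$\bm v\in\bm V_h$. Lemma \ref{cea} follows as before, with the coercive form
$a(\cdot,\cdot)+(\cdot,\cdot)_\Gamma$. The new term vanishes on $\bm V_{h,0}$,
so $\tilde{\bm y}_h\in\St_h$. The right-hand side of \eqref{key} gains the term
$(\bm w_h-\bm w,\bm e)_\Gamma$, which is at most
$Ch^r\|\bm y_d\|_0\|\bm e\|_1$.
\end{enumerate}
\end{remark}

\end{document}
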